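\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{A sharp threshold for independent variable-rate diffusions to meet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether independent continuous martingales, whose diffusion rates can be adjusted between two positive values $r_1<r_2$, can arrange to be at the same place at the same time. Three Brownian motions on the line, or two in the plane, just fail to do so. We show that in both cases the critical ratio is $r_2/r_1=9$, where in the plane the rate is a matrix with eigenvalues in $[r_1,r_2]$. Below $9$ no adapted strategies produce a meeting, at $9$ no Markov (Feller) strategies do, and above $9$ there is a time-dependent Markov strategy under which meetings occur almost surely. For three martingales on the line with individual ratios $V_1^2,V_2^2,V_3^2$, the critical surface is $V_1^{-1}+V_2^{-1}+V_3^{-1}=1$. The largest number that can meet on the line is of order $\sqrt{r_2/r_1}$.
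\end{abstract}

\section{Introduction}

Fix a dimension $n$ and numbers $0<r_1<r_2$, and put $V:=\sqrt{r_2/r_1}$. Let $\mathcal{S}$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[r_1,r_2]$. A \emph{walker} is a continuous martingale $X_t\in\R^n$, with a nonrandom starting point, such that
\begin{align}\label{Walker}
d\langle X\rangle_t=D_t\,dt,\hspace{1.5cm} D_t\in\mathcal{S},\quad t\geq 0 .
\end{align}
The adapted process $D_t$ is the walker's strategy. Walkers $X^1,\dots,X^k$ \emph{meet} at $(t,x)$ if $t>0$ and $X^1_t=\dots=X^k_t=x$. Our walkers will always be independent: they may agree on strategies beforehand, but they cannot observe one another.

When the rates are constant, $(X^2-X^1,\dots,X^k-X^1)$ is a Brownian motion of dimension $(k-1)n$. In the two borderline cases
\begin{align}\label{Border}
(k,n)=(3,1)\hspace{1cm}\text{and}\hspace{1cm}(k,n)=(2,2)
\end{align}
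this dimension is two, so the walkers come arbitrarily close without meeting. The question of this article is how much freedom in the rates they need in order to meet.

The question is prompted by work of Clark~\cite{Clark}. He showed that a suitable scalar rate raises the probability of lying within $\eps$ of the origin at a set time from order $\eps^n$ to $\eps^{n-\eta+o(1)}$, where $\eta=\eta(n,V)>0$ for every $V>1$. The target itself is still missed almost surely, and Clark observed that the gain disappears when the probability is averaged over time. We will see that a variable rate can also turn a null event into an almost sure one, and that this happens at a definite value of $V$.

By a \emph{Markov family} for a Borel function $D:[0,\infty)\times\R^n\to\mathcal{S}$ we mean a family $\PP_{t,x}$ of solutions to~(\ref{Walker}) with $D_s=D(s,X_s)$, started from $x$ at time $t$, that has the Markov property and the following Feller property: $(t,x)\mapsto\E_{t,x}[f(X_T)]$ is continuous on $[0,T]\times\R^n$ for all $T$ and all bounded continuous $f$. Every $D$ has a Markov family; see Lem.~\ref{LemLimit}. A \emph{Markov walker} is a walker with law $\PP_{0,x}$. On the line, weak solutions of $dX_t=\sqrt{D(t,X_t)}\,d\mathbf{B}_t$ are unique in law~\cite[Exercise 7.3.3]{SV}, so all of them are Markov walkers.

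Theorem~\ref{ThmMain} is our main result.

\begin{theorem}\label{ThmMain}
Let $(k,n)$ be one of the pairs~(\ref{Border}), and consider $k$ independent walkers in $\R^n$ with rate bounds $r_1<r_2$.
\begin{enumerate}
\item[(i).] If $r_2<9r_1$, then almost surely they never meet.
\item[(ii).] If $r_2=9r_1$ and they are Markov walkers, then almost surely they never meet.
\item[(iii).] If $r_2>9r_1$, there is a Markov family, with $D(t,x)$ diagonal, such that $k$ walkers who all follow it almost surely meet at arbitrarily large times, whatever their starting points.
\end{enumerate}
\end{theorem}

On the line we can allow each walker its own bounds.

\begin{theorem}\label{ThmThree}
Consider three independent walkers on the line, the $i$th having rate bounds $r_1^{(i)}<r_2^{(i)}$ with ratio $V_i^2$. Put
$$\Sigma:=\frac{1}{V_1}+\frac{1}{V_2}+\frac{1}{V_3}.$$
If $\Sigma>1$, then almost surely they never meet. The same holds if $\Sigma=1$ and they are Markov walkers. If $\Sigma<1$, there are three Markov families with these bounds under which the walkers almost surely meet at arbitrarily large times, whatever their starting points.
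\end{theorem}

For larger groups we find the order of the threshold.

\begin{theorem}\label{ThmMany}
Let $n=1$. If $k>2+8V$, then $k$ independent walkers almost surely never meet. There is an absolute constant $c>0$ such that for $2\leq k\leq cV$ the conclusion of Thm.~\ref{ThmMain}(iii) holds.
\end{theorem}

\begin{remark}
The following points describe the scope of Thm.~\ref{ThmMain}.
\begin{enumerate}
\item The threshold is caused by independence. Three particles on the line that see each other can meet for any $V>1$, by giving the middle particle the rate $r_1$ and the other two the rate $r_2$~\cite{Sarantsev}.
\item The dependence on time is essential. Time-homogeneous Markov walkers never meet in the cases~(\ref{Border}), however large $V$ is; see Remark~\ref{RemHom}.
\item In the plane the rates must be matrices. With scalar rates $X^2-X^1$ is a time-changed planar Brownian motion, which does not hit the origin.
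\item We do not settle whether non-Markov walkers can meet when $r_2=9r_1$, or when $\Sigma=1$.
\end{enumerate}
\end{remark}

\subsection{Further Discussion}

The \emph{occupation density} $m$ of a walker is defined by $\E\int_0^\infty f(t,X_t)\,dt=\iint fm$. Heuristically, the expected number of boxes of duration $\eps^2$ and width $\eps$ that are visited by all $k$ walkers is $\eps^{kn-n-2}\iint m_1\cdots m_k$, with the densities averaged at scale $\eps$. In the cases~(\ref{Border}) the power of $\eps$ vanishes. Since near-meetings of Brownian motions come in large clusters, a bounded count should not be enough for a meeting. This suggests that the walkers need $m\notin L^k_{\rm loc}$, and $V=3$ is the value at which that becomes possible. The proofs make both directions of this heuristic rigorous.

The exponent for a single target at a set time is the anomalous exponent of a fully nonlinear parabolic equation~\cite{KPV,AT}. Discrete versions are treated in~\cite{GPZ,AZ}. Collisions of diffusing particles with discontinuous coefficients have been studied by Ichiba and Karatzas~\cite{IK}, following an example of Bass and Pardoux~\cite{BP}, and Sarantsev~\cite{Sarantsev} found the exact criterion for triple collisions when the rates depend on rank. In those models the coefficients depend on the whole configuration. The comparison with Bessel processes used in~\cite{IK} looks only at the instantaneous covariance, and so does not exploit independence.

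The closest analytic work is that of Dong and Li~\cite{DongLi} on a question of Krylov~\cite{Krylov16}. For $V^{-1}\leq a\leq V$ they prove $W^{1,2}_q$ estimates for $u_t-au_{xx}=f$ when $|q-2|<c/V$. They also construct a solution of the homogeneous equation with $u_{xx}\in L^{p,\infty}\setminus L^p$ for $p=2V/(V-1)$, in the spirit of the laminates of Astala, Faraco and Sz\'ekelyhidi~\cite{AFS}. Our Lem.~\ref{LemCell} uses their alternating oscillations in time and space. We apply them to several walkers at once, extend them to the plane, and iterate them self-similarly. We also need the matching upper bound $m\in L^{p,\infty}_{\rm loc}$, a parabolic counterpart of Astala's theorem~\cite{Astala}, and we prove it in Prop.~\ref{PropLine}. The idea of applying a contact-set inequality at every level comes from the work of \v{S}ver\'ak~\cite{Sverak} on quasiconvex functions of Hessians; see also~\cite{Guerra}. The planar estimate is a version of the classical argument of Cordes and Talenti~\cite{Talenti}. The treatment of the critical case is modeled on the theorem of Erd\H{o}s and Gillis~\cite{EG} that a set of finite logarithmic measure has zero capacity.

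The article is arranged as follows.
\begin{itemize}
\item Section~\ref{SecSingle} collects facts about one walker.
\item Section~\ref{SecDensity} proves the integrability bounds for occupation densities.
\item Section~\ref{SecNo} shows that such bounds prevent meetings.
\item Section~\ref{SecYes} gives a criterion for meeting and constructs strategies that satisfy it.
\item Section~\ref{SecProof} deduces the three theorems.
\end{itemize}

\section{The dynamics of a single walker}\label{SecSingle}

The letters $c,C$ denote positive constants that may change from line to line and may depend on the rate bounds. We write $B(x,\ell)$ for a closed ball. Independent walkers are martingales in the usual augmentation $\mathcal{F}_t$ of their joint filtration. For a finite stopping time $\tau$, the exponential martingale inequality gives
\begin{align}\label{Tail}
\PP\Big[\sup_{s\leq h}|X_{\tau+s}-X_\tau|\geq y\,\Big|\,\mathcal{F}_\tau\Big]\leq Ce^{-cy^2/h}.
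\end{align}

The first lemma is a crude form of the set-time bounds in~\cite{Clark,AT}, with an explicit exponent.

\begin{lemma}\label{LemBall}
Let $\alpha:=\frac{1}{8V}$. Every walker on the line satisfies $\PP[|X_t-x|\leq\eps]\leq C(\eps/\sqrt{t})^{\alpha}$ for all $x\in\R$ and $t,\eps>0$.
\end{lemma}

\begin{proof}
Rescale time so that $D_t/2\in[1,V^2]$. For $y\in\R$ put $\langle y\rangle:=\sqrt{1+y^2}$, $z:=\langle y\rangle/(2V)$, and $f(y):=\int_z^\infty e^{-w^2/4}dw$. Then $f\leq 2e^{-z^2/4}$, and for $a\in[1,V^2]$
$$
af''+\frac{y}{2}f'\leq-\frac{e^{-z^2/4}}{2V}\Big(\frac{3y^2}{8\langle y\rangle}+\frac{1}{\langle y\rangle^{3}}\Big)\leq-\frac{e^{-z^2/4}}{8V}\leq-\frac{\alpha}{2}f.
$$
Thus $U(s,y):=s^{-\alpha/2}f(y/\sqrt{s})$ satisfies $U_s\geq aU_{yy}$, and $U(t+\eps^2-s,X_s-x)$ is a supermartingale for $s\in[0,t]$. Hence $\eps^{-\alpha}f(1)\PP[|X_t-x|\leq\eps]\leq t^{-\alpha/2}f(0)$.
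\end{proof}

The next two lemmas are standard consequences of the Krylov--Safonov theory.

\begin{lemma}[Harnack inequality]\label{LemHarnack}
Consider a Markov family, and let $R\geq1$ and $\ell^2\leq t\leq T$. Let $f\geq0$ be Borel, and suppose that $T\geq t+\ell^2$ or that $f=0$ on $B(x,2R\ell)$. Then
$$\E_{t,y}[f(X_T)]\leq C\,\E_{t-\ell^2,y'}[f(X_T)]\hspace{1cm}\text{for all }y,y'\in B(x,R\ell),$$
where $C$ depends only on $R,n,r_1,r_2$.
\end{lemma}

\begin{proof}
By regularity of measures we may take $f$ continuous with compact support. Put $v(s,y):=\E_{s,y}[f(X_T)]$, and in the second case set $v=0$ for $s>T$. Then $v$ is continuous and nonnegative on $[t-\ell^2,t+\ell^2]\times B(x,2R\ell)$, and $v(s,X_s)$ is a martingale until $(s,X_s)$ leaves this cylinder. By It\^o's formula for test functions, $v$ satisfies
$$v_s+\tfrac12\inf_{D\in\mathcal{S}}\mathrm{tr}(D\nabla^2v)\leq0\leq v_s+\tfrac12\sup_{D\in\mathcal{S}}\mathrm{tr}(D\nabla^2v)$$
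in the viscosity sense. The claim is the parabolic Harnack inequality for such functions~\cite{KS,Wang}.
\end{proof}

\begin{lemma}\label{LemLimit}
Let $D_l:[0,T]\times\R^n\to\mathcal{S}$ be smooth functions, each with bounded first derivatives, that converge a.e.\ to $D$. Along a subsequence the associated diffusions converge weakly to a Markov family $\PP_{t,x}$ for $D$.

Suppose also that each $m_l\geq0$ is a smooth bounded solution of
\begin{align}\label{Forward}
\partial_tm_l=\frac12\sum_{i,j}\partial_i\partial_j\big(D_l^{ij}m_l\big),
\end{align}
and that the functions $m_l(0,\cdot)$ are uniformly bounded and converge a.e.\ to $m_{\rm in}$. Then the $\sigma$-finite measure $\mathbf{P}:=\int m_{\rm in}(y)\PP_{0,y}\,dy$ satisfies, for all $t\in[0,T]$ and closed balls $B$,
$$\mathbf{P}[X_t\in B]\geq\liminf_{l\to\infty}\int_Bm_l(t,x)\,dx.$$
\end{lemma}

\begin{proof}
For $f\in C_c^\infty$ the functions $\E^{l}_{s,y}[f(X_t)]$ are equicontinuous in $(s,y,t)$, by the H\"older estimate of~\cite{KS} and by~(\ref{Tail}). So along a subsequence the transition functions converge locally uniformly, and the laws converge weakly to a family with the Markov and Feller properties. Krylov's estimate $\E\int_0^T|g(t,X_t)|dt\leq C\|g\|_{L^{n+1}}$ identifies the limiting coefficient as $D$, as in~\cite[Sect.~2.6]{KrylovBook}.

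For fixed $l$ and $t$, the function $v(s,y):=\E^l_{s,y}[f(X_t)]$ is a classical solution of the backward equation, and $v,\nabla v$ have Gaussian decay in $y$. Testing~(\ref{Forward}) against $v$ gives
$$\int f(x)m_l(t,x)\,dx=\int m_l(0,y)\,\E^l_{0,y}[f(X_t)]\,dy.$$
By~(\ref{Tail}) and dominated convergence the right side tends to $\int f(X_t)\,d\mathbf{P}$. Now let $f$ decrease to $1_B$.
\end{proof}

\section{Analysis of the occupation densities}\label{SecDensity}

The results of this section hold for all adapted strategies. We rescale time so that $a_t:=D_t/2$ has eigenvalues in $[V^{-1},V]$. Local spaces refer to compact subsets of $(0,\infty)\times\R^n$, and $L^{p,\infty}$ is weak $L^p$. Note that $m(t,\cdot)$ is the density of $X_t$ for a.e.\ $t$.

\begin{proposition}\label{PropLine}
A walker on the line has an occupation density $m\in L^{p,\infty}_{\rm loc}$ for $p:=\frac{2V}{V-1}$.
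\end{proposition}

\begin{proof}
To allow restarting at a later time, we let $X_0$ be any integrable random variable. We assume either that it has a density in $L^q(\R)$ for some $q>1$, or nothing more, in which case we put $q=1$. For a smooth, compactly supported probability density $\varphi$, define
$$\mu(t,x):=\E[\varphi(x-X_t)],\quad \rho(t,x):=\E[a_t\varphi(x-X_t)],\quad F(t,x):=\int_{-\infty}^x\mu(t,y)\,dy,\quad M:=\max(\mu,\rho).$$
Then $\min(\mu,\rho)\geq M/V$. By It\^o's formula, $t\mapsto F(t,\cdot)$ is a Lipschitz path in $1_{(0,\infty)}+L^2(\R)$ with $F_t=\rho_x$ for a.e.\ $t$. Double integrals below are over $[0,T]\times\R$, and the constants do not depend on $\varphi$.

\medskip
\noindent(i). \emph{An $L^2$ bound.} We have $\frac{d}{dt}\int F(1-F)\,dx=2\int\mu\rho\,dx$. Also $\int F(1-F)\,dx$ is half the mean distance between two independent samples from $F$, so it increases by at most $\E|X_T-X_0|\leq C$ over $[0,T]$. Therefore
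\begin{align}\label{LTwo}
\iint M^2\leq V\iint\mu\rho\leq C.
\end{align}

\noindent(ii). \emph{An inequality at each level.} For $\lambda>0$ let $\mathcal{C}$ be the closed convex set of functions $H\in1_{(0,\infty)}+L^2(\R)$ for which $H(x)-\lambda x$ is nonincreasing. Put $\mathcal{E}(t):=\frac12\,\mathrm{dist}_{L^2}(F(t,\cdot),\mathcal{C})^2$.

Fix $t$ and let $w$ be a primitive of $\lambda x-F(t,x)$. Let $b\geq0$ be the difference between $w$ and its convex envelope, and put $O:=\{b>0\}$. Then $b'$ is Lipschitz and vanishes off $O$, and $b''=(\lambda-\mu)1_O$ a.e. Since $w$ grows quadratically, each component $I$ of $O$ is bounded, and
\begin{align}\label{Balance}
\int_I(\lambda-\mu)\,dx=0 .
\end{align}
In particular $|I|\leq1/\lambda$, and $I$ contains a point where $\mu\geq\lambda$. As $\mu$ vanishes at infinity, $O$ is bounded. Off $O$ the function $w$ touches its convex envelope, so $\mu\leq\lambda$ there.

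The function $H_0:=F+b'$ lies in $\mathcal{C}$ and has slope $\lambda$ on $O$. For $H\in\mathcal{C}$,
$$\int(F-H_0)(H-H_0)\,dx=\int_Ob\,(dH-\lambda\,dx)\leq0 .$$
Hence $H_0$ is the projection of $F$ onto $\mathcal{C}$. Half the squared distance to a closed convex set is continuously differentiable, and here its gradient is $F-H_0=-b'$. Using~(\ref{Balance}), we get for a.e.\ $t$
$$\mathcal{E}'(t)=-\int b'\rho_x\,dx=\int_O(\lambda-\mu)\rho\,dx=-\int_O(\mu-\lambda)(\rho-\lambda)\,dx .$$
The product $(\mu-\lambda)(\rho-\lambda)$ is nonnegative on $O\cap\{M\leq\lambda\}$. It is nonpositive on $\{M>\lambda\}\setminus O$, where $\mu\leq\lambda<\rho$. It follows that
\begin{align}\label{Level}
\iint_{\{M>\lambda\}}(\mu-\lambda)(\rho-\lambda)\leq\mathcal{E}(0)\leq C\lambda^{2-3q}.
\end{align}
For the second inequality, note that~(\ref{Balance}) gives $|b'|\leq\lambda|I|$ on $I$ and $\lambda^q|I|\leq\int_I\mu^q$. So at time zero $|O|\leq C\lambda^{-q}$ and $\mathcal{E}(0)=\frac12\int(b')^2\leq\lambda^2|O|^3$.

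\medskip
\noindent(iii). \emph{Integration over levels.} Put $\Phi(\lambda):=\iint(M-\lambda)_+^2$. The left side of~(\ref{Level}) is at least
$$\iint(M-\lambda)_+\Big(\frac{M}{V}-\lambda\Big)=\frac{1}{V}\Phi(\lambda)+\frac{\lambda}{p}\Phi'(\lambda).$$
Since $p/V=p-2$, this gives $(\lambda^{p-2}\Phi)'\leq C\lambda^{p-1-3q}$. Also $\Phi(1)\leq C$ by~(\ref{LTwo}). Thus $\Phi(\lambda)\leq C\lambda^{2-q'}$ for $\lambda\geq1$, whenever $q'\leq p$ and $q'<3q$.

Let $\varphi$ shrink to a point mass. By~(\ref{LTwo}) the occupation density exists in $L^2$, and $\mu\to m$ in $L^2$. Hence, within $[0,T]\times\R$,
$$|\{m>2\lambda\}|\leq\lambda^{-2}\iint(m-\lambda)_+^2\leq C\lambda^{-q'},\hspace{1cm}\lambda\geq1 .$$
If $3q>p$ we may take $q'=p$. Otherwise we may take $q'>2q$, and then $X_t$ has a density in $L^{2q}(\R)$ for a.e.\ $t$. We restart at such a time, which can be arbitrarily small, with $2q$ in place of $q$. Beginning from $q=1$, finitely many steps complete the proof.
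\end{proof}

\begin{proposition}\label{PropPlane}
A walker in the plane has an occupation density in $L^2_{\rm loc}$ if $V<3$, and in $L^{2,\infty}_{\rm loc}$ if $V=3$.
\end{proposition}

\begin{proof}
Fix $0<s<T$. Take $R\geq|X_0|$ so large that every walker has probability at most $\frac12$ of moving a distance $R$ within time $T$. Let $f\geq0$ be a bounded Borel function supported in $[s,T]\times B(0,R)$, and if $V=3$ assume that $f$ is an indicator function. It suffices to prove
\begin{align}\label{Goal}
\E\int_0^Tf(t,X_t)\,dt\leq C\|f\|_2 .
\end{align}

\noindent(i). Let $\Omega$ be the open disc of radius $3R$ about the origin. By~\cite[Thm.~1.1]{DKL}, applied with the exponent $4>n+1$, the equation
$$u_t+\sup_{V^{-1}\leq a\leq V}\mathrm{tr}(a\nabla^2u)=-f$$
has a solution $u\in W^{1,2}_4((0,T)\times\Omega)$ that vanishes at $t=T$ and on $\partial\Omega$, and $\|\nabla^2u\|_4\leq C\|f\|_4$. If $e_1,e_2$ are the eigenvalues of $\nabla^2u$ at a point, the supremum equals $a_1e_1+a_2e_2$ for some $a_1,a_2\in[V^{-1},V]$. So
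\begin{align}\label{Cordes}
u_t\Delta u+\tfrac43\det\nabla^2u=-f\Delta u-\Big[a_1e_1^2+a_2e_2^2+\big(a_1+a_2-\tfrac43\big)e_1e_2\Big].
\end{align}
The quadratic form in brackets is nonnegative exactly when
$$(\sqrt{a_1}-\sqrt{a_2})^2\leq\tfrac43\leq(\sqrt{a_1}+\sqrt{a_2})^2 .$$
Both inequalities hold for $a_1,a_2\in[\frac13,3]$, and both are strict if $V<3$. The bracket is therefore at least $\theta|\nabla^2u|^2$, where $\theta\geq0$, and $\theta>0$ if $V<3$.

Integrate~(\ref{Cordes}) over $[t,T]\times\Omega$. The first term gives $\frac12\|\nabla u(t,\cdot)\|_2^2$. The second has a nonnegative integral by the Miranda--Talenti inequality $\int_\Omega|\nabla^2u|^2\leq\int_\Omega(\Delta u)^2$, which holds on convex domains with zero boundary values~\cite{Talenti}. Hence
$$\frac12\|\nabla u(t,\cdot)\|_2^2\leq\int_t^T\!\!\int_\Omega\big(f|\Delta u|-\theta|\nabla^2u|^2\big)\leq C\|f\|_2^2 .$$
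For $V<3$ the last step is Young's inequality. For $V=3$ it follows from $\|f\|_{4/3}\|\Delta u\|_4\leq C\|f\|_{4/3}\|f\|_4=C\|f\|_2^2$, as $f$ is an indicator. By Poincar\'e's inequality, $\|u(t,\cdot)\|_2\leq C\|f\|_2$ for all $t$.

\medskip
\noindent(ii). Let $\Gamma:=\{0\leq t\leq s/2,\ |x|\leq2R\}\cup\{0\leq t\leq T,\ |x|=2R\}$, and extend $u$ by zero for $t>T$. For some fixed $\ell>0$ and every $(t,x)\in\Gamma$, the function $u$ solves a homogeneous, linear, uniformly parabolic equation in $(t,t+\ell^2)\times B(x,\ell)$. The local maximum principle~\cite[Ch.~VII]{Lieberman} bounds $u(t,x)$ by a constant times the $L^2$ norm of $u$ over that cylinder. Thus $u\leq C\|f\|_2$ on $\Gamma$.

Let $S<\infty$ be the supremum of $\E\int_t^Tf(t',X_{t'})\,dt'$ over all walkers started at points $(t,x)\in\Gamma$. By It\^o's formula for Sobolev functions~\cite[Sect.~2.10]{KrylovBook}, the part of the integral collected before leaving $\Omega$ has mean at most $u(t,x)$. The walker leaves $\Omega$ before time $T$ with probability at most $\frac12$, and it then collects nothing until it returns to $\Gamma$. So $S\leq C\|f\|_2+S/2$, which proves~(\ref{Goal}).
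\end{proof}

\section{Walkers that cannot meet}\label{SecNo}

In this section $(k,n)$ is one of the pairs~(\ref{Border}), so that $kn=n+2$. The walkers $X^1,\dots,X^k$ are independent and have occupation densities $m_1,\dots,m_k$. We fix a compact set $K\subset(0,\infty)\times\R^n$ and rule out meetings in $K$.

The first proof shows that the rates would have to be asymptotically constant just after a meeting. Recurrence of planar Brownian motion then produces more near-meetings than the densities allow.

\begin{proposition}\label{PropSub}
Suppose that $m_i\in L^{q_i}_{\rm loc}$, where $1<q_i<\infty$ and $\sum_i1/q_i=1$. Then almost surely the walkers never meet.
\end{proposition}

\begin{proof}
Let $K'\subset(0,\infty)\times\R^n$ be a compact neighborhood of $K$. Put $Y:=(X^2-X^1,\dots,X^k-X^1)\in\R^2$, and for small $\eps>0$ define the random measure
$$\mathcal{L}_\eps(dt):=\eps^{-2}\,1\big\{|Y_t|<\eps,\ (t,X^1_t)\in K'\big\}\,dt .$$

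\noindent(i). Let $K''\subset(0,\infty)\times\R^n$ be a compact neighborhood of $K'$, and let $m_j^*$ be the Hardy--Littlewood maximal function of $m_j1_{K''}$ in the variable $x$. Put $w_i:=1_{K''}\prod_{j\neq i}m_j^*$. Let $\xi_t\geq0$ be a measurable function of $t$ and of the whole path $X^i$. If $|Y_t|<\eps$, then each of the other walkers lies within $2\eps$ of $X^i_t$. Conditioning on $X^i$ and using $(k-1)n=2$, we find
\begin{align}\label{Dominate}
\E\int\xi_t\,\mathcal{L}_\eps(dt)\leq C\,\E\int\xi_t\,w_i(t,X^i_t)\,dt .
\end{align}
By H\"older's inequality and the maximal theorem, $\E\int w_i(t,X_t^i)\,dt=\iint w_im_i<\infty$. In particular
\begin{align}\label{Bounded}
\limsup_{\eps\searrow0}\E\big[\mathcal{L}_\eps(\R^+)\big]<\infty .
\end{align}

\noindent(ii). Let $\tau$ be the time of the first meeting in $K$, and suppose that $\PP[\tau<\infty]>0$. Write $\PP'$ for $\PP$ conditioned on this event. For an interval $J$, let $\Delta_i(J)$ be the uniform distance on $J$ from $\langle X^i\rangle$ to the affine functions of $t$. Fix $R\geq1$ and put
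$$\xi^\eps_t:=\eps^{-2}\Delta_i\big([t-\eps^2,t+R\eps^2]\big).$$
Since $\langle X^i\rangle$ is Lipschitz, $\xi_t^\eps$ is uniformly bounded. It tends to zero wherever $\langle X^i\rangle$ is differentiable, hence for a.e.\ $t$. By~(\ref{Dominate}) and dominated convergence, $\E\int\xi_t^\eps\,\mathcal{L}_\eps(dt)\to0$. On $\{\tau<\infty\}$,
$$\eps^{-2}\Delta_i\big([\tau,\tau+R\eps^2]\big)\cdot\mathcal{L}_\eps\big([\tau,\tau+\eps^2]\big)\leq\int\xi_t^\eps\,\mathcal{L}_\eps(dt).$$
By~(\ref{Tail}), the second factor on the left is at least $\delta\in(0,1)$ with $\PP'$-probability at least $1-Ce^{-c/\delta}$, uniformly in small $\eps$. So the first factor tends to zero in $\PP'$-probability, for every $i$ and $R$.

\medskip
\noindent(iii). Under $\PP'$, consider the $\R^{kn}$-valued martingales $s\mapsto\big(\eps^{-1}(X^i_{\tau+\eps^2s}-X^i_\tau)\big)_{i\leq k}$ together with their brackets. They are tight and have uniformly bounded moments on bounded time intervals. Take a weak limit along a sequence $\eps\searrow0$. It is a continuous martingale, and by (ii) its bracket is $sA$ for a random positive definite matrix $A$. This matrix is measurable at time zero in the right-continuous filtration of the limit. By L\'evy's characterization, the limit is, conditionally on $A$, a Brownian motion with covariance $A$.

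Thus $\eps^{-1}Y_{\tau+\eps^2s}$ converges in law to a process $\widehat Y_s$ that is a mixture of nondegenerate planar Brownian motions. By Fatou's lemma, along our sequence and for every $R$,
$$\liminf\E\big[\mathcal{L}_\eps(\R^+)\big]\geq\PP[\tau<\infty]\;\E\int_0^R1\big\{|\widehat Y_s|<1\big\}\,ds .$$
The right side tends to infinity with $R$, which contradicts~(\ref{Bounded}).
\end{proof}

At the threshold we have only weak-type bounds, and~(\ref{Bounded}) is no longer available. We show instead that meetings are finite in number on each of countably many sets, and then that one meeting would force infinitely many.

\begin{proposition}\label{PropCrit}
Suppose that the walkers are Markov walkers and that $m_i\in L^{p_i,\infty}_{\rm loc}$, where $1<p_i<\infty$ and $\sum_i1/p_i=1$. Then almost surely they never meet.
\end{proposition}

\begin{proof}
A \emph{box of side $\ell$} is the product of a time interval of length $\ell^2$ and a cube of side $\ell$. Its volume is $\ell^{n+2}=\ell^{kn}$. The \emph{dyadic boxes} are the half-open cells of the nested grids with $\ell$ a power of $2$. We write $t_Q$ for the initial time of a box $Q$ and $x_Q$ for the center of its cube.

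Let $K'\subset(0,\infty)\times\R^n$ be a compact neighborhood of $K$. Let $m_i^*(z)$ be the supremum of the averages of $m_i1_{K'}$ over open boxes containing $z$, and put $\Lambda:=\max_i(m_i^*)^{p_i}$. The maximal operator is bounded on $L^{p_i,\infty}$, so the open sets $\{\Lambda>\lambda\}$ satisfy
\begin{align}\label{Weak}
|\{\Lambda>\lambda\}|\leq C/\lambda .
\end{align}
For $\lambda\geq1$, call a dyadic box \emph{$\lambda$-regular} if it intersects $K$ and its parent contains a point where $\Lambda\leq\lambda$.

\medskip
\noindent(i). \emph{Estimates for one box.} Let $Q$ be a $\lambda$-regular box of small side $\ell$. For $|t-t_Q|\leq\ell^2$ and $R\geq1$,
\begin{align}\label{Slice}
\PP\big[|X^i_t-x_Q|\leq R\ell\big]\leq C\lambda^{1/p_i}(R\ell)^n .
\end{align}
This is trivial if $R\ell$ exceeds a fixed small constant. Otherwise there is a box of side $CR\ell$ inside $K'$ that contains the parent of $Q$ and in which, by~(\ref{Tail}), a walker satisfying the event spends expected time at least $c(R\ell)^2$. The integral of $m_i$ over that box is at most $C\lambda^{1/p_i}(R\ell)^{n+2}$, and~(\ref{Slice}) follows.

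By~(\ref{Tail}) and independence, there is a $c_1>0$ such that for the same times $t$
\begin{align}\label{Gauss}
\PP\big[\text{meeting in $Q$ at or after time $t$}\,\big|\,\mathcal{F}_t\big]\leq CG_t,\hspace{1cm}G_t:=\prod_ie^{-c_1|X_t^i-x_Q|^2/\ell^2}.
\end{align}
Summing~(\ref{Slice}) over shells and multiplying over $i$ gives
\begin{align}\label{GMean}
\E[G_t]\leq\E\big[G_t^{1/2}\big]\leq C\lambda|Q| .
\end{align}
In particular, the probability of a meeting in $Q$ is at most $C\lambda|Q|$.

Next let $J$ be a subinterval of length $\delta\ell^2$ of the time interval of $Q$, and condition on $\mathcal{F}_{t_Q-\ell^2}$. The first coordinate of $X^2-X^1$ is a walker on the line. To vanish during $J$, it must either lie within $\delta^{1/4}\ell$ of zero at the start of $J$ or move that far during $J$. By Lem.~\ref{LemBall} and~(\ref{Tail}), this has conditional probability at most $C\delta^{c}$. Taking the geometric mean of this bound and~(\ref{Gauss}), and then using~(\ref{GMean}), we obtain
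\begin{align}\label{Slab}
\PP[\text{meeting in $Q$ during $J$}]\leq C\delta^{c}\lambda|Q| .
\end{align}

\noindent(ii). \emph{Finitely many meetings.} Let $E$ be one of the sets $K\cap\{\Lambda\leq\lambda_0\}$ with $\lambda_0\in\{1,2,\dots\}$, or the set $K\cap\{\Lambda=\infty\}$. These sets cover $K$, so it is enough to rule out meetings in $E$.

There are covers $\mathcal{Q}_l$ of $E$ by disjoint $\lambda_l$-regular boxes, with largest side tending to zero as $l\to\infty$, such that
\begin{align}\label{Cover}
\sum_{Q\in\mathcal{Q}_l}\lambda_l|Q|\leq C_0
\end{align}
for a constant $C_0$ depending on $E$. For the first kind of set, take $\lambda_l=\lambda_0$ and all dyadic boxes of side $2^{-l}$ that intersect $E$. For the second kind, take $\lambda_l=l$ and the maximal dyadic boxes in $\{\Lambda>l\}$ that intersect $K$, and use~(\ref{Weak}).

If there are $j$ distinct meetings in $E$, then for all large $l$ at least $j$ boxes of $\mathcal{Q}_l$ contain a meeting. By (i), (\ref{Cover}) and Fatou's lemma, the number of meetings in $E$ is almost surely finite. So if there is one, there is a first one, and its time $\tau$ is a stopping time. Let $\nu$ be the law of $(\tau,X^1_\tau)$ restricted to $\{\tau<\infty\}$. Suppose, for a contradiction, that $\nu$ has total mass $2\theta>0$.

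\medskip
\noindent(iii). \emph{One meeting leads to another.} Take $l$ large and write $\lambda=\lambda_l$. Call $Q\in\mathcal{Q}_l$ \emph{heavy} if $\nu(Q)\geq\theta\lambda|Q|/C_0$. By~(\ref{Cover}), the heavy boxes carry $\nu$-mass at least $\theta$. Cut a heavy box $Q$ of side $\ell$ into consecutive slabs of duration $\delta\ell^2$, where $1/\delta$ is an integer. By~(\ref{Slab}) we can fix $\delta$, independently of $l$ and $Q$, so that each slab has mass at most $\nu(Q)/10$.

Let $Q^-$ be the shortest initial union of slabs with mass at least $\nu(Q)/3$. Skip the next two slabs, let $\sigma$ be the time separating them, and let $Q^+$ be the rest of $Q$. Then $\nu(Q^+)\geq(1-\frac13-\frac3{10})\nu(Q)\geq\nu(Q)/3$.

Let $H(t,\mathbf{y})$ be the probability of a meeting in $E\cap Q^+$ when the walkers start from $\mathbf{y}=(y_1,\dots,y_k)$ at time $t\leq\sigma+\delta\ell^2$. Let $h_R$ be the supremum of $H(\sigma,\cdot)$ over $B(x_Q,R\ell)^k$. When the walkers are outside this set at time $\sigma$, we have $G_\sigma\leq e^{-c_1R^2/2}G_\sigma^{1/2}$. So~(\ref{Slice})--(\ref{GMean}) give
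$$\frac{\theta}{3C_0}\lambda|Q|\leq\nu(Q^+)\leq\E\big[H(\sigma,X^1_\sigma,\dots,X^k_\sigma)\big]\leq C\big(R^{kn}h_R+e^{-c_1R^2/2}\big)\lambda|Q| .$$
For a large fixed $R$ this forces $h_R\geq c$. Now apply Lem.~\ref{LemHarnack} to each walker, at scale $\sqrt\delta\,\ell$, with $t=\sigma$ and $T=\sigma+\delta\ell^2$. Since $Q^+$ begins at time $T$, the Markov property gives $H(\sigma-\delta\ell^2,\cdot)\geq c$ on all of $B(x_Q,R\ell)^k$. Walkers started together at a point of $Q^-$ lie in this set at time $\sigma-\delta\ell^2$ with probability at least $\frac12$, provided $R$ was taken large enough. Therefore
\begin{align}\label{Again}
H(t,x,\dots,x)\geq c_2\hspace{1cm}\text{for all }(t,x)\in Q^-,
\end{align}
where $c_2>0$ does not depend on $l$ or $Q$.

\medskip
\noindent(iv). \emph{Conclusion.} Let $U_l$ be the union of the sets $Q^-$ over the heavy boxes of $\mathcal{Q}_l$. Then $\nu(U_l)\geq\theta/3$, so $U:=\limsup_lU_l$ has $\nu(U)\geq\theta/3$. Start the walkers together at $(t,x)\in U$. By~(\ref{Again}), for every $\eps>0$ they meet in $E$ during $(t,t+\eps)$ with probability at least $c_2$. These events decrease as $\eps\searrow0$, so with probability at least $c_2$ there are infinitely many meetings in $E$. The Feller property makes $(X^1,\dots,X^k)$ a strong Markov process. Restarting it at $\tau$, we find that the original walkers have infinitely many meetings in $E$ with probability at least $c_2\theta/3$. This contradicts (ii).
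\end{proof}

\section{The meeting strategies}\label{SecYes}

The walkers will agree on a Cantor set of space-time targets. The next lemma says that they succeed if the dimension of this set exceeds the sum of the exponents with which they approach its points. Here $k$ and $n$ are arbitrary. For $z=(t,x)$ we write $\|z\|:=\max(|t|^{1/2},|x|)$.

\begin{lemma}\label{LemCriterion}
For $i=1,\dots,k$ let $\PP^i_{t,x}$ be a Markov family on the time interval $[0,2]$. Let $\mathbf{P}_i:=\int m_{\rm in}^i(y)\PP^i_{0,y}\,dy$ for a bounded function $m^i_{\rm in}\geq0$. Let $\nu$ be a probability measure on a compact set $K\subset[1,2]\times\R^n$. Suppose that there are $\beta_i,\gamma>0$ and $\ell_0\in(0,1]$ such that, for all $z=(t,x)\in K$ and $0<\ell\leq\ell_0$,
\begin{align}\label{Criterion}
\mathbf{P}_i\big[|X_{t-\ell^2}-x|\leq\ell\big]\geq c\ell^{\beta_i},\hspace{1cm}\nu\{z':\|z'-z\|\leq\ell\}\leq C\ell^{\gamma},\hspace{1cm}\sum_i\beta_i<\gamma .
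\end{align}
Then there are Markov families on $[0,\infty)$, with the same rate bounds, under which $k$ independent walkers almost surely meet at arbitrarily large times, whatever their starting points. If the given families are identical, or have diagonal coefficients, the same is true of the new ones.
\end{lemma}

\begin{proof}
(i). We use the second moment method under $\mathbf{P}:=\mathbf{P}_1\otimes\dots\otimes\mathbf{P}_k$. Let $\eps\leq\ell_0$. For $z=(t,x)\in K$ put $A_z:=\{|X_t-x|\leq\eps\}$ and $\pi_i(z):=\mathbf{P}_i[A_z]$. By~(\ref{Tail}), $\pi_i(z)$ is finite. By~(\ref{Tail}) and~(\ref{Criterion}), with $\ell$ a small multiple of $\eps$, it is at least $c\eps^{\beta_i}$. We claim that
\begin{align}\label{Pair}
\mathbf{P}_i[A_z\cap A_{z'}]\leq C\|z-z'\|^{-\beta_i}\pi_i(z)\pi_i(z'),\hspace{1cm}z,z'\in K .
\end{align}
If $\|z-z'\|<4\eps$, this follows from the lower bound on $\pi_i(z)$. Otherwise let $z'=(t',x')$ with $t\leq t'$, and put $\ell:=\min(\|z-z'\|/4,\ell_0)\geq\eps$. Either $t'\geq t+\ell^2$, or $B(x',\eps)$ is disjoint from $B(x,2\ell)$. By Lem.~\ref{LemHarnack} and the Markov property at time $t-\ell^2$,
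$$\sup_{y\in B(x,\eps)}\PP^i_{t,y}[A_{z'}]\leq C\inf_{y\in B(x,\ell)}\PP^i_{t-\ell^2,y}[A_{z'}]\leq\frac{C\pi_i(z')}{\mathbf{P}_i[|X_{t-\ell^2}-x|\leq\ell]}\leq C\ell^{-\beta_i}\pi_i(z').$$
Since $K$ is bounded, $\ell\geq c\|z-z'\|$. The Markov property at time $t$ now gives~(\ref{Pair}).

Define
$$Z_\eps:=\int_K\prod_{i}\frac{1\{|X^i_t-x|\leq\eps\}}{\pi_i(z)}\,\nu(dz).$$
Then $\int Z_\eps\,d\mathbf{P}=1$. By~(\ref{Pair}), $\int Z_\eps^2\,d\mathbf{P}\leq C\iint\|z-z'\|^{-\sum_i\beta_i}\,\nu(dz)\nu(dz')$, which is finite by~(\ref{Criterion}). By Cauchy--Schwarz, the event
$$\big\{\text{there is a }(t,x)\in K\text{ with }|X_t^i-x|\leq\eps\text{ for all }i\big\}$$
has $\mathbf{P}$-measure at least some $c>0$ independent of $\eps$. These events have finite measure by~(\ref{Tail}). By compactness they decrease, as $\eps\searrow0$, to the event of a meeting in $K$. So the probability of a meeting in $K$ is positive for a set of starting configurations of positive Lebesgue measure.

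\medskip
\noindent(ii). Precede the given families by one unit of time at a constant scalar rate. The probability $h(\mathbf{y})$ of a meeting during the resulting three units of time, starting from $\mathbf{y}\in\R^{kn}$, is then bounded below by a positive continuous function. Use a constant scalar rate on $[0,1]$. On each interval $[4^j,4^{j+1}]$, $j\geq0$, use the three-unit strategies with time dilated by $4^j$ and space dilated by $2^j$.

Let $\mathbf{X}:=(X^1,\dots,X^k)$. Given $\mathcal{F}_{4^j}$, the probability of a meeting in the $j$th interval is $h(2^{-j}\mathbf{X}_{4^j})$. The variables $2^{-j}\mathbf{X}_{4^j}$ are bounded in $L^2$, so by Fatou's lemma they almost surely have a bounded subsequence. Hence $\sum_jh(2^{-j}\mathbf{X}_{4^j})=\infty$ almost surely. L\'evy's conditional Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Three walkers on the line and two in the plane}

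We construct the density and the coefficient together. Write $(z_0,\dots,z_n)=(t,x)$. For given rate bounds, put
$$\mathcal{A}_0:=-\partial_t,\hspace{1cm}\mathcal{A}_j:=\tfrac12\sqrt{r_1r_2}\,\partial_{x_j}^2\quad(1\leq j\leq n).$$
Call a smooth field $W=(W_0,\dots,W_n)$ \emph{admissible} if $\sum_{j=0}^n\mathcal{A}_jW_j=0$ and $W$ takes values in the open convex cone
$$\mathcal{K}:=\big\{W_0>0,\quad V^{-1}W_0<W_j<VW_0\ \text{ for }1\leq j\leq n\big\}.$$
In that case $m=W_0$ solves~(\ref{Forward}) with the coefficient
\begin{align}\label{Coef}
D=\sqrt{r_1r_2}\;\mathrm{diag}\big(W_1/W_0,\dots,W_n/W_0\big)\in\mathcal{S}.
\end{align}
Let $\mathbf{1}:=(1,\dots,1)$ and $Q_0:=[1,2]\times[0,1]^n$.

\begin{lemma}\label{LemCell}
Suppose that $(k,n)=(3,1)$ and $\Sigma<1$, or that $(k,n)=(2,2)$ and the walkers have common bounds with $V>3$. Then there are numbers $\lambda_i\in(1,2)$, an integer $L\geq2$, a collection of $N$ closed boxes of the grid of side $1/L$ lying in the interior of $Q_0$, and fields $W^1,\dots,W^k$ with the following properties.
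\begin{itemize}
\item $W^i$ is admissible for the bounds of the $i$th walker, and it equals $\mathbf{1}$ outside a compact subset of the interior of $Q_0$.
\item $W^i=\lambda_i\mathbf{1}$ on each of the $N$ boxes.
\item $N\lambda_1\cdots\lambda_k>L^{n+2}$.
\end{itemize}
If the walkers have common bounds, the fields $W^i$ can be taken equal.
\end{lemma}

\begin{proof}
(i). We first describe a step with parameters $(j,\zeta,h)$, where $0\leq j\leq n$, $\zeta\in\R^{n+1}$ has $\zeta_j=0$, and $0<h<1$. Suppose that an admissible field equals a constant $w$ on a bounded open set $U$, and that the segment from $w-\zeta$ to $w+h\zeta$ lies in $\mathcal{K}$.

Since $\frac{1}{1+h}>1-h$, there is a smooth $1$-periodic function $\psi$ with mean zero and values in $[-1,h]$ that equals $h$ on an interval of length greater than $1-h$. Choose $\chi\in C_c^\infty(U)$ with values in $[0,1]$, equal to $1$ on an open set $U'$ of nearly full measure in $U$. For a large frequency $\omega$, let $\Psi(z_j)$ be the periodic mean-zero solution of $\mathcal{A}_j\Psi=\psi(\omega z_j)$. Then $\Psi=O(1/\omega)$, and also $\Psi'=O(1/\omega)$ if $j\geq1$. Modify the field by adding
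$$\zeta_{j'}\,\mathcal{A}_j(\chi\Psi)\ \text{ to the component }j'\neq j,\hspace{1cm}-\sum_{j'\neq j}\zeta_{j'}\,\mathcal{A}_{j'}(\chi\Psi)\ \text{ to the component }j .$$
The differential constraint is preserved because the operators commute. The added field is $\chi\,\psi(\omega z_j)\,\zeta+O(1/\omega)$, and the error vanishes on $U'$. So for large $\omega$ the new field is admissible, and it equals $w+h\zeta$ on an open subset of $U$ of measure greater than $(1-h)|U|$. This subset does not depend on $w$, $\zeta$ or the rate bounds. We can therefore perform the step for all the walkers at once.

In both cases below we start from $W^i\equiv\mathbf{1}$ on the interior of $Q_0$, and we apply each step on the set produced by the previous one.

\medskip
\noindent(ii). On the line, choose $v_i>1/V_i$ with $v_1+v_2+v_3<1$, taking them equal if the $V_i$ are equal. For the $i$th walker use the steps
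$$\big(0,\,(0,1-v_i),\,h\big)\hspace{1cm}\text{and}\hspace{1cm}\big(1,\,(1-v_i,0),\,h\big).$$
As $h\searrow0$, the two segments converge to those joining $\mathbf{1}$ to $(1,v_i)$ and to $(v_i,1)$. These lie in the cone of the $i$th walker, so the steps are allowed for small $h$. They yield $W^i=\lambda_i\mathbf{1}$, with $\lambda_i:=1+(1-v_i)h$, on a common open set $U$, and
$$|U|\,\lambda_1\lambda_2\lambda_3>(1-h)^2\prod_i\big(1+(1-v_i)h\big)=1+(1-v_1-v_2-v_3)h+O(h^2).$$

\noindent(iii). In the plane, choose $v\in(1/V,1/3)$. For both walkers use the steps
$$\big(0,\,(0,1-v,1-v),\,(1-v)h\big),\hspace{.7cm}\big(1,\,(1-v,0,1-v^2),\,h\big),\hspace{.7cm}\big(2,\,(1-v,1-v^2,0),\,h\big).$$
The limiting segments join $\mathbf{1}$ to $(1,v,v)$, $(v,1,v^2)$ and $(v,v^2,1)$, all of which lie in $\mathcal{K}$. Since $(1-v)^2+(1-v^2)=2(1-v)$, the steps yield $W=\lambda\mathbf{1}$, with $\lambda:=1+2(1-v)h$, on an open set $U$, and
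$$|U|\,\lambda^2>\big(1-(1-v)h\big)(1-h)^2\big(1+2(1-v)h\big)^2=1+(1-3v)h+O(h^2).$$

In both cases $|U|\prod_i\lambda_i>1$ for small $h$. Fix such an $h$, and take the closed grid boxes contained in $U$. Their number $N$ satisfies $NL^{-n-2}\to|U|$ as $L\to\infty$, so a large $L$ works.
\end{proof}

\begin{proposition}\label{PropSuper}
Under the assumptions of Lem.~\ref{LemCell}, there are Markov families with diagonal coefficients that satisfy the hypotheses of Lem.~\ref{LemCriterion}. They are identical if the walkers have common bounds.
\end{proposition}

\begin{proof}
Let $Q_0$ be the box of generation $0$. Each box $Q$ of generation $l$ has side $L^{-l}$ and is mapped onto $Q_0$ by a translation and a parabolic dilation, whose composition we call $T_Q$. Its children are the preimages under $T_Q$ of the $N$ boxes of Lem.~\ref{LemCell}. Let $K$ be the set of points that lie in a box of every generation. It has measure zero, since $N<L^{n+2}$. The measure $\nu$ on $K$ that gives mass $N^{-l}$ to each box of generation $l$ satisfies the middle condition of~(\ref{Criterion}) with $\gamma:=\log N/\log L$.

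Fix $i$ and put $W^{(0)}\equiv\mathbf{1}$. Inductively, $W^{(l)}=\lambda_i^l\mathbf{1}$ on each box $Q$ of generation $l$, and we obtain $W^{(l+1)}$ by replacing this constant with $\lambda_i^l\,W^i\circ T_Q$. Every $W^{(l)}$ is admissible and equals $\mathbf{1}$ outside $Q_0$. At each point off $K$ the sequence is eventually constant, so the coefficients~(\ref{Coef}) converge a.e. Lemma~\ref{LemLimit}, with $m_l=W_0^{(l)}$ and $m_{\rm in}=1$, provides a Markov family and a measure $\mathbf{P}_i$.

Let $(t,x)\in K$ and $L^{-l-2}<\ell\leq L^{-l-1}$. Children are grid boxes in the interior of their parent, so the box $Q$ of generation $l$ containing $(t,x)$ also contains $\{t-\ell^2\}\times B(x,\ell)$. On $Q$ we have $m_{l'}\geq\lambda_i^l\min W^i_0$ for all $l'\geq l$. By Lem.~\ref{LemLimit},
$$\mathbf{P}_i\big[|X_{t-\ell^2}-x|\leq\ell\big]\geq c\lambda_i^l\ell^n\geq c\ell^{\beta_i},\hspace{1cm}\beta_i:=n-\frac{\log\lambda_i}{\log L}>0 .$$
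Since $kn=n+2$, the condition $\sum_i\beta_i<\gamma$ is exactly $N\prod_i\lambda_i>L^{n+2}$.
\end{proof}

\subsection{Many walkers on the line}

For large $V$, the strategy in~\cite{Clark} approaches the origin at one set time with an exponent of order $1/V$. We show that an exponent of this order can be achieved simultaneously on a Cantor set of times.

\begin{proposition}\label{PropMany}
Let $n=1$. There is an absolute constant $c>0$ such that, for $2\leq k\leq cV$, some Markov family with rate bounds $\frac23$ and $\frac23V^2$ satisfies the hypotheses of Lem.~\ref{LemCriterion} when it is used for all $k$ walkers.
\end{proposition}

\begin{proof}
Let $\mathcal{T}\subset[1,2]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $\frac1{16}$. The natural measure $\nu$ on $K:=\mathcal{T}\times\{0\}$ satisfies the middle condition of~(\ref{Criterion}) with $\gamma=\frac12$.

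Let $\varphi$ be a smooth probability density supported in $[-\frac12,\frac12]$. Put $d(t):=\mathrm{dist}(t,\mathcal{T})$ and $d_\delta(t):=\delta+\int d(t-\delta s)\varphi(s)\,ds$ for $\delta>0$. The function $d_\delta$ is smooth and $1$-Lipschitz, and $d+\delta/2\leq d_\delta\leq d+2\delta$. For $\beta\in(0,\frac12]$ let $h:=d_\delta^{(\beta-1)/2}$, and let $H$ be a primitive of $h$. Writing $y:=x^2/V^2$, define
$$u(t,x):=\big(x^2+d_\delta(t)\big)^{\frac{1+\beta}2}+2J(t,x),\hspace{1cm}J(t,x):=\int H(t-sy)\varphi(s)\,ds .$$
We will compare the derivatives of $u$ with $w:=(x^2+d_\delta(t))^{(\beta-1)/2}$.

\medskip
\noindent(i). There is an absolute constant $C$ such that
\begin{align}\label{Average}
\int_{-1/2}^{1/2}h(t-sy)\,ds\leq C\big(d_\delta(t)+y\big)^{\frac{\beta-1}2}\leq CVw .
\end{align}
The second inequality holds because $d_\delta+y\geq V^{-2}(d_\delta+x^2)$. If $y\leq d_\delta(t)$, the first follows from the Lipschitz bound. Otherwise, note that the part of an interval of length $y$ within distance $\theta y$ of $\mathcal{T}$ has measure at most $C\theta^{3/4}y$ for $\theta\leq1$. So the average of $d^{-1/2}$ over the interval is at most $Cy^{-1/2}$, and Jensen's inequality gives the claim.

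Differentiating, and integrating by parts in $s$, we get
$$J_t=\int h(t-sy)\varphi(s)\,ds,\hspace{1cm}J_{xx}=\frac1{V^2}\int h(t-sy)\big(4(s^2\varphi)'-2s\varphi\big)\,ds .$$
We have $J_t\geq w$, since $d_\delta(t-sy)\leq d_\delta(t)+x^2$ on the support of $\varphi$. By~(\ref{Average}), $J_t\leq CVw$ and $|J_{xx}|\leq Cw/V$. The first term of $u$ has time derivative at most $w$ in absolute value, and its second space derivative is
$$(1+\beta)\,\frac{\beta x^2+d_\delta}{x^2+d_\delta}\,w\in[\beta w,2w].$$
Hence, for an absolute constant $C_1$,
$$w\leq u_t\leq C_1Vw,\hspace{1cm}\Big(\beta-\frac{C_1}V\Big)w\leq u_{xx}\leq\Big(2+\frac{C_1}V\Big)w .$$

\noindent(ii). Suppose that $2\leq k\leq V/(13C_1)$, and set $\beta:=6C_1/V$. Then $k\beta<\frac12$ and $\frac\beta2w\leq u_{xx}\leq3w$. Thus $D:=2u_t/u_{xx}$ takes values in $[\frac23,\frac23V^2]$, and $m:=u_{xx}$ is a smooth, bounded, positive solution of $m_t=\frac12(Dm)_{xx}$. For fixed $\delta$, differentiating the formulas above shows that the first derivatives of $u_t$ and $u_{xx}$ are $O(w)$ on $[0,2]\times\R$. So $D$ has bounded first derivatives.

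Let $\delta\searrow0$. Then $d_\delta\to d$ uniformly, $d_\delta'\to d'$ a.e., and $h\to d^{(\beta-1)/2}$ in $L^1_{\rm loc}$. It follows that $D$ converges a.e., and that $m(0,\cdot)\leq3$ converges a.e. Lemma~\ref{LemLimit} provides a Markov family and a measure $\mathbf{P}$. For $t\in\mathcal{T}$ and $\ell\leq1$ we have $d(t-\ell^2)\leq\ell^2$, so
$$\mathbf{P}\big[|X_{t-\ell^2}|\leq\ell\big]\geq\beta\ell\,(2\ell^2)^{\frac{\beta-1}2}\geq\frac\beta2\,\ell^\beta .$$
Since $k\beta<\gamma$, all the conditions in~(\ref{Criterion}) hold.
\end{proof}

\section{Proof of Theorems~\ref{ThmMain}--\ref{ThmMany}}\label{SecProof}

\begin{proof}[Proof of Theorem~\ref{ThmThree}]
By Prop.~\ref{PropLine}, $m_i\in L^{p_i,\infty}_{\rm loc}$ for $p_i=2V_i/(V_i-1)$, and
$$\sum_i\frac1{p_i}=\frac{3-\Sigma}2 .$$
If $\Sigma>1$, we can choose $q_i\in(1,p_i)$ with $\sum_i1/q_i=1$, and Prop.~\ref{PropSub} applies. If $\Sigma=1$, then Prop.~\ref{PropCrit} applies to Markov walkers. If $\Sigma<1$, the required families are given by Prop.~\ref{PropSuper} and Lem.~\ref{LemCriterion}.
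\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
On the line, (i) and (ii) follow from Thm.~\ref{ThmThree} with $\Sigma=3/V$. In the plane they follow from Prop.~\ref{PropPlane}, combined with Prop.~\ref{PropSub} and Prop.~\ref{PropCrit}, respectively, with both exponents equal to $2$. In both dimensions (iii) follows from Prop.~\ref{PropSuper} and Lem.~\ref{LemCriterion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMany}]
The second statement follows from Prop.~\ref{PropMany} and Lem.~\ref{LemCriterion}, after a linear change of time to reach the given bounds $r_1,r_2$.

For the first, cover a compact set $K\subset(0,\infty)\times\R$ by the closed dyadic boxes $Q$ of small side $\eps$ that intersect it. Let $\pi_i(Q)$ be the probability that the graph of $X^i$ visits $Q$. Applying~(\ref{Tail}) at the time of the first visit gives
$$\pi_i(Q)\leq2\,\PP\big[|X_t^i-x_Q|\leq C\eps\big]\hspace{1cm}\text{for }t\in[t_Q+\eps^2,t_Q+2\eps^2].$$
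By Lem.~\ref{LemBall}, $\pi_i(Q)\leq C\eps^{\alpha}$ with $\alpha=\frac1{8V}$. Averaging over $t$ and using Cauchy--Schwarz also gives
$$\pi_i(Q)\leq C\eps^{-1/2}\|m_i\|_{L^2(Q^*)},\hspace{1cm}Q^*:=[t_Q+\eps^2,t_Q+2\eps^2]\times B(x_Q,C\eps).$$
The sets $Q^*$ have bounded overlap, and $m_i\in L^2_{\rm loc}$ by Prop.~\ref{PropLine}. We use the second bound for two walkers and the first for the others, and obtain
$$\PP[\text{meeting in }K]\leq\sum_Q\prod_{i=1}^k\pi_i(Q)\leq C\eps^{(k-2)\alpha-1}.$$
This tends to zero with $\eps$ when $k>2+8V$.
\end{proof}

\begin{remark}\label{RemHom}
For a time-homogeneous Markov family, Lem.~\ref{LemHarnack} shows that the law of $X_t$ is at most $C$ times the law of $X_{t+h}$ for $0<h\leq t$. So for $0<s\leq t\leq T$ the density of $X_t$ is at most $\frac Cs\int_0^{2T}m(t',\cdot)\,dt'$. By the Aleksandrov--Krylov estimate $\E\int_0^{2T}|f(X_t)|\,dt\leq C\|f\|_{L^n(\R^n)}$~\cite[Ch.~2]{KrylovBook}, this function is bounded when $n=1$ and lies in $L^2$ when $n=2$. Proposition~\ref{PropSub} then shows that such walkers never meet in the cases~(\ref{Border}), for any value of $V$.
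\end{remark}

\end{document}
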